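\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tha}{\hat{\theta}}
\newcommand{\tht}{\tilde{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}

\title{\LARGE\bf Adaptive Robust Control Contraction Metrics Revisited: \\
A Short Proof of the Transient Bound under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This note gives a short proof of the theorem of Gessow and Lopez that geodesic feedback from an adaptive robust control contraction metric makes a nonlinear system exponentially input-to-state convergent with respect to its parameter estimation error.
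The proof displaces one geodesic by one Euler step and applies the triangle inequality.
It holds along every absolutely continuous closed-loop solution and needs no flow of curves and no treatment of the cut locus.
The theorem is false as printed, so it is proved with one sign corrected and with a finiteness condition on how the contraction inequality varies with the model, which is automatic on compact sets.
The estimate must have limited variation, as in the original, and the tracking error is shown to decay exponentially when the estimation error does.
Scalar examples show that none of the corrections can be omitted.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A planner that relies on an adaptive controller needs to know how far the state can stray from its reference while the model is being learned.
When the uncertainty is unmatched, the certificate for such a bound generally depends on the parameter estimate, so it moves whenever the estimate does.
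Gessow and Lopez \cite{gessow2023} dealt with this by bounding the logarithmic derivative of a contraction metric with respect to the parameters.
Their main theorem states that the resulting \emph{adaptive robust control contraction metric} (arccm) gives exponential input-to-state convergence, and that adaptation costs only a part of the convergence rate.
We show that the result follows from one comparison inequality and one completion of squares.

The theorem builds on contraction analysis \cite{lohmiller1998}, control contraction metrics \cite{manchester2017}, their robust versions \cite{manchester2018,zhao2022}, and the parameter-dependent metrics of \cite{lopez2021}.
In all of this control work, the technical step is to pass from a pointwise matrix inequality to the distance between two trajectories, which need not be a smooth function of its endpoints.
The proofs in \cite{gessow2023,zhao2022} evolve a geodesic under a family of differential equations, derive the variational dynamics of the moving curve, and let the time interval shrink to zero.
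They assume that the state is almost never in the cut locus of the reference.
That assumption can be lifted by a separate argument with Dini derivatives and the first-variation formula, see \cite{singh2017} and \cite[Sec.~IV-A]{manchester2017}.
Sasfi, Zeilinger and K\"ohler \cite{sasfi2023} use the variational dynamics for parametric uncertainty with a fixed metric.
In discrete time \cite{wei2021} there is no such difficulty, since the image of a geodesic under the dynamics is a competitor curve at the next step; see \cite[Thm.~1]{dejong2026} for a recent robust version.
We borrow that idea and combine it with a first-order expansion in time, as is customary for normed spaces \cite{davydov2022}.

The main contribution of this note is a proof in which nothing is evolved and the distance is never differentiated with respect to its endpoints.
A single inequality (Proposition~\ref{prop:compare}) accounts for the change of metric, makes the distance absolutely continuous in time, and absorbs the error of the Euler step.
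The pointwise algebra that remains is the standard one from \cite{manchester2018,zhao2022}.

We do not prove the printed statement of \cite[Thm.~1]{gessow2023}, because it is false.
Theorem~\ref{thm:main} keeps its control law and its limit on the adaptation rate (in a weaker form), drops its cut locus assumption, and makes three corrections.
First, a sign in the contraction condition is changed to the one used in the proof in \cite{gessow2023}.
Second, the contraction rate may deteriorate by only a finite amount when the metric of one model is applied to another.
Third, the tracking error is claimed to decay \emph{exponentially} only if the estimation error does.
Section~\ref{sec:example} gives a counterexample for each point.
The Appendix shows that, without the second correction, the same proof gives convergence with respect to the model mismatch.

\textit{Notation:}
The Euclidean norm is $|\cdot|$ and the sum of absolute values is $|\cdot|_1$.
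The derivative of a matrix function $W(x)$ in the direction $v$ is $\partial_v W = \sum_i v_i \nabla_{x_i} W$.
A subscript $s$ denotes differentiation along a curve.
Absolute continuity is always meant on compact time intervals.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

The plant and its reference are
\begin{align}
  \dot x &= F_\theta(x,u) \triangleq f(x) + \Delta(x)^\top \theta + B(x)u, \label{eq:system} \\
  \dot x_d &= F_{\tha(t)}(x_d,u_d), \label{eq:reference}
\end{align}
with $x\in\R^n$, $u\in\R^m$, an unknown constant $\theta\in\R^p$, and an estimate $\tha(t)$.
The maps $f$, $B$, $\Delta$ are smooth, $b_i$ and $\Delta_i$ are the columns of $B$ and $\Delta^\top$, and $A_\theta = \nabla_x F_\theta$.
No matching condition is imposed.
The reference follows the current model, as in Definition~3 and the simulation of \cite{gessow2023}; Remark~\ref{rem:true} treats a reference that follows the true one.
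We write $\tht = \tha - \theta$ and $e = x - x_d$.

\begin{assumption}
\label{as:theta}
The parameter $\theta$ and the estimate $\tha(t)$ lie in a compact set $\Theta$, and $\tha$ is absolutely continuous.
\end{assumption}

\begin{assumption}
\label{as:variation}
There are constants $b,r\ge 0$ such that
\begin{equation*}
  \int_\tau^t |\dot{\tha}(\sigma)|_1 \, d\sigma \le b + r(t-\tau)
  \quad \text{for all } t \ge \tau \ge t_0 .
\end{equation*}
\end{assumption}

A bounded adaptation rate, as required in \cite{gessow2023}, is the case $b=0$.
If instead every $|\tht_i|$ is non-increasing, then every $\tha_i$ is monotone, so one may take $r=0$ and $b$ equal to the $|\cdot|_1$-diameter of $\Theta$, however fast the estimator is.
Measuring slowness by total variation is familiar from linear time-varying systems \cite{gao2018}.

A \emph{solution} is an absolutely continuous pair $(x,x_d)$ that satisfies \eqref{eq:system} and \eqref{eq:reference} almost everywhere.
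Like \cite{gessow2023}, we do not study existence under a possibly discontinuous feedback.
All bounds hold for every solution on its interval of definition.

\begin{definition}[\cite{gessow2023}]
\label{def:eisc}
The closed loop is \emph{exponentially input-to-state convergent} (eISC) with respect to $w$ if there are class $\mathcal K$ functions $\sigma_1,\sigma_2$ and a rate $\nu>0$ such that every solution obeys
\begin{equation*}
  |e(t)| \le \sigma_1(|e(t_0)|)\, \mathrm{e}^{-\nu (t-t_0)} + \sigma_2\Big( \sup_{[t_0,t]} |w| \Big).
\end{equation*}
\end{definition}

\section{Main Result}
\label{sec:main}

\subsection{Overview}
We first recall the metric and the controller.
We then prove the comparison inequality and use it to prove the theorem.
The section ends with what the hypotheses mean for computation.

\subsection{Adaptive Robust Control Contraction Metrics}

Let $M_\theta(x)$ be symmetric and smooth in $(x,\theta)$, with $\underline a I \preceq M_\theta(x) \preceq \bar a I$ on $\R^n\times\Theta$ for some $\underline a,\bar a>0$.
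Put $W_\theta = M_\theta^{-1}$ and let $Y_\theta(x)\in\R^{m\times n}$ be continuous.
The contraction matrix of the metric for $\theta$ and the model for $\vartheta$ is
\begin{equation*}
\begin{aligned}
  L_{\theta,\vartheta}(x,u) \triangleq {}& -\partial_{F_\vartheta} W_\theta + A_\vartheta W_\theta + W_\theta A_\vartheta^\top \\
  & + B Y_\theta + Y_\theta^\top B^\top .
\end{aligned}
\end{equation*}
It is affine in $\vartheta$.

\begin{definition}
\label{def:arccm}
The metric $M_\theta$ is an \emph{arccm} if there are $\lambda,\mu,\alpha>0$ such that, for all $x$, $u$ and $\theta\in\Theta$,
\begin{align}
  & L_{\theta,\theta} \preceq -2\lambda W_\theta - \alpha^{-2}\Delta^\top\Delta, \tag{C1}\label{eq:c1}\\
  & \partial_{b_i} W_\theta = (\nabla_x b_i) W_\theta + W_\theta (\nabla_x b_i)^\top, \ \ i \le m, \tag{C2}\label{eq:c2}\\
  & -\mu W_\theta \preceq \nabla_{\theta_i} W_\theta \preceq \mu W_\theta, \ \ i \le p. \tag{C3}\label{eq:c3}
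\end{align}
\end{definition}

This is \cite[Def.~4]{gessow2023}, except that the last term of \eqref{eq:c1} is printed there with a plus sign.
The block matrix inequality in the proof of \cite[Thm.~1]{gessow2023} corresponds to the minus sign, with $\lambda$ in place of $2\lambda$, and so is covered by renaming $\lambda$.
The only role of \eqref{eq:c2} is to make $L_{\theta,\vartheta}$ independent of $u$.

Let $d(t)$ be the distance from $x_d(t)$ to $x(t)$ in the metric $M_{\tha(t)}$.
For a $C^1$ curve $c:[0,1]\to\R^n$ define
\begin{equation*}
  \En_t(c) = \int_0^1 c_s^\top M_{\tha(t)}(c)\, c_s \, ds,
  \qquad E(t) = d(t)^2 .
\end{equation*}
The bounds on the metric give $\underline a|e|^2 \le E \le \bar a|e|^2$ and make $\R^n$ complete.
By the Hopf--Rinow theorem \cite[Ch.~7]{docarmo1992}, any two points are then joined by a smooth shortest curve of constant speed.
Let $\gamma(\cdot,t)$ be any such curve from $x_d(t)$ to $x(t)$, so that $\gamma_s^\top M_{\tha}(\gamma)\gamma_s = E(t)$ for all $s\in[0,1]$.
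With $K_\theta = Y_\theta M_\theta$, the control law of \cite{gessow2023} is
\begin{equation}
\label{eq:control}
  u(t) = u_d(t) + \int_0^1 K_{\tha}(\gamma(s,t))\,\gamma_s(s,t)\,ds .
\end{equation}
The change of the metric is measured by
\begin{equation*}
  \ell(t) \triangleq \mu\int_{t_0}^t |\dot{\tha}(\sigma)|_1\,d\sigma .
\end{equation*}

\begin{proposition}
\label{prop:compare}
Let Assumption~\ref{as:theta} and \eqref{eq:c3} hold.
Along a solution, for all times $t,\tau$ and every $C^1$ curve $c$,
\begin{equation}
\label{eq:compare}
\begin{aligned}
  d(\tau) \le {}& \mathrm{e}^{|\ell(\tau)-\ell(t)|/2}\, \En_t(c)^{1/2} \\
  & + \sqrt{\bar a}\,\big( |c(0)-x_d(\tau)| + |c(1)-x(\tau)| \big).
\end{aligned}
\end{equation}
Consequently $d$ and $E$ are absolutely continuous.
\end{proposition}

\begin{proof}
Since $\nabla_{\theta_i}M = -M(\nabla_{\theta_i}W)M$, condition \eqref{eq:c3} holds for $M$ too.
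For fixed $y$ and $z\neq0$, the time derivative of $\log (z^\top M_{\tha(t)}(y) z)$ is therefore at most $\dot\ell$ in modulus.
Hence $\En_\tau(c)\le \mathrm{e}^{|\ell(\tau)-\ell(t)|}\En_t(c)$.
Now travel from $x_d(\tau)$ straight to $c(0)$, along $c$, and straight to $x(\tau)$.
The middle piece has length at most $\En_\tau(c)^{1/2}$ by Cauchy--Schwarz, which gives \eqref{eq:compare}.

On a compact interval $d$ and $\ell$ are bounded, so the choice $c=\gamma(\cdot,t)$ bounds $d(\tau)-d(t)$ by a constant times
\begin{equation*}
  |\ell(\tau)-\ell(t)| + |x_d(\tau)-x_d(t)| + |x(\tau)-x(t)| .
\end{equation*}
The same holds with $t$ and $\tau$ exchanged, and $\ell$, $x_d$, $x$ are absolutely continuous.
\end{proof}

Condition \eqref{eq:c1} tests each metric only against its own model, whereas the plant runs on $\theta$ and the controller on $\tha$.
The proof in \cite{gessow2023} passes over this by evaluating the Jacobian at $\tha$ along a curve on which the parameter varies.
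We ask only that the discrepancy be finite.

\begin{assumption}
\label{as:kappa}
There is a constant $\kappa\ge0$, of any size, such that for all $x$ and all $\tha,\theta\in\Theta$,
\begin{equation*}
  L_{\tha,\theta} \preceq (\kappa-2\lambda) W_{\tha} - \alpha^{-2}\Delta^\top\Delta .
\end{equation*}
\end{assumption}

The case $\kappa=0$ imposes the contraction condition for every value of the uncertainty, as in \cite{zhao2022,sasfi2023}.
In general $L_{\tha,\theta}-L_{\tha,\tha}$ equals
\begin{equation*}
  \sum_{i=1}^p \tht_i \big( \partial_{\Delta_i}W_{\tha} - (\nabla_x\Delta_i)W_{\tha} - W_{\tha}(\nabla_x\Delta_i)^\top \big),
\end{equation*}
so an arccm satisfies the assumption whenever these matrices are bounded.
The proof uses it only on the curves $\gamma$, which satisfy $|\gamma-x_d|\le(\bar a/\underline a)^{1/2}|e|$.
It is thus automatic for solutions that stay in a given compact set, with $\kappa$ depending on that set.

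\begin{theorem}
\label{thm:main}
Let $M_\theta$ be an arccm, let Assumptions~\ref{as:theta}--\ref{as:kappa} hold, and suppose $\mu r<2\lambda$.
Then the closed loop \eqref{eq:system}--\eqref{eq:control} is eISC with respect to $\tht$.
Explicitly, for an integer $k\ge1$ put
\begin{equation*}
  \lambda_k = 2\lambda - \frac{\kappa}{k+1}, \qquad \alpha_k^2 = \frac{k^2\alpha^2}{2k-1},
\end{equation*}
and take $k$ large enough that $\rho\triangleq\lambda_k-\mu r>0$.
Then
\begin{equation}
\label{eq:edot}
  \dot E \le -\big(\lambda_k - \mu|\dot{\tha}|_1\big)E + \alpha_k^2|\tht|^2
\end{equation}
for almost every $t$, and for every $t$
\begin{equation}
\label{eq:bound}
\begin{aligned}
  |e(t)| \le \frac{\mathrm{e}^{\mu b/2}}{\sqrt{\underline a}} \Big( & \sqrt{\bar a}\,|e(t_0)|\,\mathrm{e}^{-\rho(t-t_0)/2} \\
  & + \frac{\alpha_k}{\sqrt{\rho}} \sup_{[t_0,t]}|\tht| \Big).
\end{aligned}
\end{equation}
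If $\tht\to0$ then $e\to0$, and if $\tht\to0$ exponentially then $e\to0$ exponentially.
\end{theorem}

\begin{proof}
Fix a time $t$ at which $E$ is differentiable, $\dot\ell=\mu|\dot{\tha}|_1$, and \eqref{eq:system}, \eqref{eq:reference} hold.
By Proposition~\ref{prop:compare}, almost every $t$ qualifies.
Freeze $\tha$ and $\gamma$ at this time, and omit the subscript $\tha$ from $M,W,Y,K$.
For $s\in[0,1]$ define
\begin{gather*}
  \bar u(s) = u_d + \int_0^s K(\gamma)\gamma_s\,ds', \qquad \vartheta(s) = \tha - s^k\tht, \\
  v(s) = F_{\vartheta(s)}\big(\gamma(s),\bar u(s)\big).
\end{gather*}
Then $v$ is $C^1$, $v(0)=\dot x_d(t)$ and $v(1)=\dot x(t)$.
The endpoints of the curve $\gamma+hv$ thus miss $x_d(t+h)$ and $x(t+h)$ by $o(h)$.
Squaring \eqref{eq:compare} for this curve gives, as $h\downarrow0$,
\begin{equation*}
  E(t+h) \le \mathrm{e}^{\ell(t+h)-\ell(t)}\,\En_t(\gamma+hv) + o(h).
\end{equation*}
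Both sides equal $E(t)$ at $h=0$, so
\begin{equation}
\label{eq:step}
  \dot E \le \dot\ell E + D, \qquad D \triangleq \frac{d}{dh}\En_t(\gamma+hv)\Big|_{h=0}.
\end{equation}
Put $\eta=M\gamma_s$.
Since $\partial_vM=-M(\partial_vW)M$ and $v_s=(A_\vartheta W+BY)\eta+\Delta^\top\vartheta_s$,
\begin{equation}
\label{eq:D}
\begin{aligned}
  D &= \int_0^1 \big( \gamma_s^\top(\partial_vM)\gamma_s + 2\gamma_s^\top M v_s \big)\,ds \\
    &= \int_0^1 \big( \eta^\top L_{\tha,\vartheta}\,\eta + 2\vartheta_s^\top\Delta\eta \big)\,ds .
\end{aligned}
\end{equation}
Here $L_{\tha,\vartheta}=(1-s^k)L_{\tha,\tha}+s^kL_{\tha,\theta}$ and $\eta^\top W\eta=E$.
By \eqref{eq:c1} and Assumption~\ref{as:kappa}, the last integrand is at most
\begin{multline*}
  (\kappa s^k-2\lambda)E - \alpha^{-2}|\Delta\eta|^2 + 2\vartheta_s^\top\Delta\eta \\
  \le (\kappa s^k-2\lambda)E + \alpha^2k^2s^{2k-2}|\tht|^2 .
\end{multline*}
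Integrating in $s$ gives $D\le-\lambda_kE+\alpha_k^2|\tht|^2$, which proves \eqref{eq:edot}.

Multiply \eqref{eq:edot} by $\mathrm{e}^{\lambda_kt-\ell(t)}$, integrate, and use Assumption~\ref{as:variation} to get
\begin{equation*}
\begin{aligned}
  \mathrm{e}^{-\mu b}E(t) \le {}& \mathrm{e}^{-\rho(t-t_0)}E(t_0) \\
  & + \alpha_k^2\int_{t_0}^t \mathrm{e}^{-\rho(t-\tau)}|\tht(\tau)|^2\,d\tau .
\end{aligned}
\end{equation*}
Together with $\underline a|e|^2\le E\le\bar a|e|^2$ this yields \eqref{eq:bound}.
The integral tends to zero if $\tht$ does, and exponentially if $\tht$ does so exponentially.
\end{proof}

The rate condition $\lambda>p\mu\sup|\dot{\tha}|$ of \cite{gessow2023} implies Assumption~\ref{as:variation} with $b=0$ and $\mu r<\lambda$.
If $\kappa\le2\lambda$, then $k=1$ gives $\lambda_1\ge\lambda$ and $\alpha_1=\alpha$, so \eqref{eq:edot} implies the energy estimates \cite[Eqs.~(6), (7)]{gessow2023} with their original constants.
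For larger $\kappa$, the weight $s^k$ confines the model mismatch to the end of the geodesic.
This restores the rate at the price of a larger gain, and some such price is unavoidable (Section~\ref{sec:example}).

\begin{remark}
\label{rem:true}
If the reference follows the true model, replace $s^k$ in $\vartheta(s)$ by $(2s-1)^{2k}$, so that $\vartheta(0)=\vartheta(1)=\theta$.
The proof and its conclusions are unchanged, with $\lambda_k=2\lambda-\kappa/(2k+1)$ and $\alpha_k^2=16k^2\alpha^2/(4k-1)$.
\end{remark}

\subsection{Offline / Online Computation}
For fixed $\lambda$, $\mu$, $\kappa$, Definition~\ref{def:arccm} and Assumption~\ref{as:kappa} are linear matrix conditions on $W_\theta$, $Y_\theta$ and $\alpha^{-2}$, so the offline search remains convex.
Neither $\kappa$ nor $k$ enters the controller.
The proof looks at one time only, so the online solver may return any shortest curve, with no continuity from one time to the next.

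\section{Illustrative Example}
\label{sec:example}

The scalar system $\dot x=\theta\Delta(x)+u$, with $W\equiv1$ and $\lambda=\alpha=1$, shows why the statement had to be corrected.
Condition \eqref{eq:c2} holds, \eqref{eq:c3} holds for every $\mu>0$, and the cut locus is empty.
In every case below $|\tht|$ is non-increasing, and the rate condition of \cite{gessow2023} holds for small $\mu$.

\textit{The sign.}
Take $\Delta\equiv2$ and $Y\equiv1$.
Then $L_{\theta,\theta}=2=-2+\Delta^2$, so \eqref{eq:c1} holds with the printed plus sign.
Yet $\dot e=e$ even when $\tha\equiv\theta$.

From now on take $Y_\theta=-1-\theta\Delta'-\Delta^2/2$, for which the corrected \eqref{eq:c1} holds with equality.
The closed loop is
\begin{equation}
\label{eq:scalar}
  \dot e = -e - \frac12\int_{x_d}^{x}\Delta(y)^2\,dy - \tht\,\Delta(x).
\end{equation}

\textit{Assumption~\ref{as:kappa} cannot be dropped.}
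Let $\Delta\ge0$ be a smooth sum of narrow bumps with $\int_\R\Delta^2\le2$ and $\Delta(j)=j^2$ for $j=0,1,2,\dots$.
Take $\Theta=[-1,0]$, $\tha\equiv0$, $\theta=-\varepsilon$ with $0<\varepsilon\le1$, $x_d(t)=t$ and $x(0)=0$.
By \eqref{eq:scalar}, $\dot x>0$ at $x=0$, while at $x=j$ and $t\le2j$
\begin{equation*}
  \dot x \le 2+j-\varepsilon j^2 ,
\end{equation*}
which is negative for large $j$.
So the solution exists for all time, and for large $j$ it stays in $[0,j)$ until $t=2j$.
Then $|e(2j)|>j$.
An arbitrarily small constant estimation error thus produces an unbounded tracking error.

\textit{The constants depend on $\kappa$.}
Take $\Delta(x)=x$, $\Theta=[0,2]$, $\tha\equiv0$, $\theta=2$ and $x_d\equiv0$.
Then $\dot x=x-x^3/6$ has an equilibrium with $E=6$.
The estimate \cite[Eq.~(6)]{gessow2023} reads $\dot E\le-E+4$ and fails there.
Theorem~\ref{thm:main} with $\kappa=4$ and $k=3$ gives $\dot E\le-E+36/5$.

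\textit{The decay of $e$ is limited by that of $\tht$.}
Take $\Delta\equiv1$, $\theta=0$ and $\tha(t)=1/(1+t)$.
Then $\tht=-\dot e-3e/2$.
If $e$ decayed exponentially, $\int_0^t\tht$ would be bounded, which it is not.

\section{Conclusion}
\label{sec:conclusion}

We proved the transient bound for adaptive robust control contraction metrics by comparing the distance at a later time with the energy of one explicitly displaced geodesic.
The proof assumes the corrected sign in \eqref{eq:c1}, a finite $\kappa$, and an estimate of limited variation.
It needs no regularity of the geodesics in time, and it recovers the original energy estimates when $\kappa\le2\lambda$.
Existence of closed-loop solutions at points where the shortest curve is not unique is a separate question and was not addressed.

\section{Appendix}
\label{sec:appendix}

Without Assumption~\ref{as:kappa}, the same argument applies with the model mismatch as the input.

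\begin{theorem}
\label{thm:mismatch}
Let $M_\theta$ be an arccm, let Assumptions~\ref{as:theta} and~\ref{as:variation} hold, and suppose $\mu r<2\lambda$.
Then the closed loop \eqref{eq:system}--\eqref{eq:control} is eISC with respect to $w=\Delta(x)^\top\tht$.
If $\Delta$ is bounded, it is eISC with respect to $\tht$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $\vartheta(s)\equiv\tha$.
Then \eqref{eq:D} and \eqref{eq:c1} give $D\le-2\lambda E$.
Now $v(1)=\dot x+w$, so $\gamma+hv$ misses $x(t+h)$ by $h|w|+o(h)$.
Squaring \eqref{eq:compare} therefore adds $2\sqrt{\bar aE}\,|w|$ to the right side of the inequality in \eqref{eq:step}.
With $\rho=\lambda-\mu r/2>0$, this term is at most $\rho E+\bar a|w|^2/\rho$, so
\begin{equation*}
  \dot E \le -\big(2\lambda-\rho-\mu|\dot{\tha}|_1\big)E + \frac{\bar a}{\rho}|w|^2 .
\end{equation*}
Since $2\lambda-\rho-\mu r=\rho$, integrating as before gives \eqref{eq:bound} with $w$ in place of $\tht$ and $\bar a/\rho$ in place of $\alpha_k^2$.
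Finally, $|w|$ is at most a constant times $|\tht|$ if $\Delta$ is bounded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{gessow2023}
S.~G. Gessow and B.~T. Lopez, ``Adaptive robust control contraction metrics: Transient bounds in adaptive control with unmatched uncertainties,'' in \emph{IEEE Conference on Decision and Control}, 2023, arXiv:2310.13655.

\bibitem{lohmiller1998}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp. 683--696, 1998.

\bibitem{manchester2017}
I.~R. Manchester and J.-J.~E. Slotine, ``Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~6, pp. 3046--3053, 2017.

\bibitem{manchester2018}
I.~R. Manchester and J.-J.~E. Slotine, ``Robust control contraction metrics: A convex approach to nonlinear state-feedback $H^\infty$ control,'' \emph{IEEE Control Systems Letters}, vol.~2, no.~3, pp. 333--338, 2018.

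\bibitem{zhao2022}
P.~Zhao, A.~Lakshmanan, K.~Ackerman, A.~Gahlawat, M.~Pavone, and N.~Hovakimyan, ``Tube-certified trajectory tracking for nonlinear systems with robust control contraction metrics,'' \emph{IEEE Robotics and Automation Letters}, vol.~7, no.~2, pp. 5528--5535, 2022; extended version arXiv:2109.04453.

\bibitem{lopez2021}
B.~T. Lopez and J.-J.~E. Slotine, ``Universal adaptive control of nonlinear systems,'' \emph{IEEE Control Systems Letters}, vol.~6, pp. 1826--1830, 2021.

\bibitem{singh2017}
S.~Singh, A.~Majumdar, J.-J. Slotine, and M.~Pavone, ``Robust online motion planning via contraction theory and convex optimization,'' in \emph{IEEE International Conference on Robotics and Automation}, 2017, pp. 5883--5890.

\bibitem{sasfi2023}
A.~Sasfi, M.~N. Zeilinger, and J.~K\"ohler, ``Robust adaptive MPC using control contraction metrics,'' \emph{Automatica}, 2023, arXiv:2209.11713.

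\bibitem{wei2021}
L.~Wei, R.~McCloy, and J.~Bao, ``Control contraction metric synthesis for discrete-time nonlinear systems,'' \emph{IFAC-PapersOnLine}, 2021.

\bibitem{dejong2026}
T.~O. de~Jong and M.~Lazar, ``A tight tube MPC framework via robust control contraction metrics without online geodesics,'' arXiv:2612.14738, 2026.

\bibitem{davydov2022}
A.~Davydov, S.~Jafarpour, and F.~Bullo, ``Non-Euclidean contraction theory for robust nonlinear stability,'' \emph{IEEE Transactions on Automatic Control}, 2022, arXiv:2103.12263.

\bibitem{gao2018}
X.~Gao, D.~Liberzon, J.~Liu, and T.~Ba\c{s}ar, ``Unified stability criteria for slowly time-varying and switched linear systems,'' \emph{Automatica}, vol.~96, pp. 110--120, 2018.

\bibitem{docarmo1992}
M.~P. do~Carmo, \emph{Riemannian Geometry}. Birkh\"auser, 1992.

\end{thebibliography}

\end{document}
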